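\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}

\newcommand\K{\mathbf{K}}\newcommand\KM{\mathbf{KM}}\newcommand\Km{\mathbf{Km}}
\newcommand\I{\mathbf{I}}\newcommand\m{\mathbf{m}}\newcommand\M{\mathbf{M}}
\newcommand\E{\mathbf{E}}\newcommand\ch{\mathcal{H}}
\newcommand\N{\mathbb{N}}\newcommand\Q{\mathbb{Q}}
\newcommand\BT{\{0,1\}}\newcommand\FS{\BT^*}\newcommand\IS{\BT^\infty}
\newcommand\lel{<^{\log}}\newcommand\gel{>^{\log}}
\newcommand\ceil[1]{\lceil #1\rceil}

\begin{document}
\title{The Simplest Members of Closed Sets of Known Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein proved that an open subset of the Cantor space has a simple computable member if it has large uniform measure and little information about the halting sequence. This fails for closed sets. We determine by how much it fails when the measure of the set is counted as part of its description. Let $\kappa$ be the inverse busy beaver function. We construct a closed set of measure $1/2$, with finite halting information, in which every $n$-bit prefix of every member has monotone complexity at least $\kappa(n)-O(\log\kappa(n))$. Conversely, if a closed set has measure at least $2^{-s}$, and the set and its measure together have at most $h$ bits of halting information, then the prefixes of some member have monotone complexity at most $s+h+\kappa(n)$, up to a logarithmic error. This sum is attained, to the same precision, at any prescribed value of $\kappa(n)$. We also show that, up to a logarithmic error, $\kappa(n)$ is the least monotone complexity of a sequence that is Schnorr random relative to all oracles with finite halting information.
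\end{abstract}

\section{Introduction}

The inverse busy beaver function is $\kappa(n)=\min_{m\geq n}\K(m)$, where $\K$ is prefix complexity. It tends to infinity more slowly than every unbounded nondecreasing computable function. The a priori complexity of a string is $\KM(x)=-\log\M(x)$, where $\M$ is the universal continuous semimeasure. It is bounded on the prefixes of a sequence exactly when that sequence is computable. We write $\mu$ for the uniform measure and $\I(X:\ch)$ for Levin's mutual information between a sequence $X$ and the halting sequence $\ch$. We call $X$ \emph{non-exotic} if this information is finite.

Theorem D of \cite{Epstein22} states that every open set $S\subseteq\IS$ has a member computed by a program of length $\lel-\log\mu(S)+\I(\langle S\rangle:\ch)$. The same paper gives a non-exotic closed set of positive measure with no computable member. That example is encoded by its tree of prefixes $\langle C\rangle$, which yields only upper bounds on $\mu(C)$. We ask how much of Theorem D survives when the measure is also given, so that the information term is $\I(\langle C,\mu(C)\rangle:\ch)$. Our first result is that an extra term $\kappa(n)$ is unavoidable, and that it adds to the other two terms.\medskip

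\noindent\textbf{Theorem A.} \textit{There is a constant $c$ such that for all integers $s\geq1$ and $h,k\geq0$ there is a closed set $C$ with $\mu(C)=2^{-s}$ and $\I(\langle C,\mu(C)\rangle:\ch)\leq h+c\log(s+h+k+2)$, where every $\alpha\in C$ satisfies
\begin{enumerate}
\item $\KM(\alpha[0..n])\gel s+\kappa(n)$ for all $n\geq s$,
\item $\KM(\alpha[0..n])\geq s+h+k-1$ for all $n$ with $\kappa(n)\geq k+c\log(s+h+k+2)$.
\end{enumerate}}

\subsection{Simple Members}
No further term is needed. Let $\Km(x)$ be the least prefix complexity of a finite extension of $x$. The usual monotone complexity lies between $\KM$ and $\Km$, up to additive constants, so our upper and lower bounds apply to all three.\medskip

\noindent\textbf{Theorem B.} \textit{Let $C\subseteq\IS$ be closed and $s,h\in\N$, with $\mu(C)\geq2^{-s}$ and $\I(\langle C,\mu(C)\rangle:\ch)\leq h$. There is an $\alpha\in C$ such that $\Km(\alpha[0..n])\lel s+h+\kappa(n)$ for all $n$.}\medskip

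The clopen set theorem of \cite{Epstein22} gives a simple string on each level of the tree of $C$. These strings need not lie on one path, and without the measure there may be no simple path at all.

\subsection{Relative Randomness}
The same rate governs the sequences that look random to every non-exotic observer.\medskip

\noindent\textbf{Theorem C.} \textit{There is a sequence $\zeta$ with $\Km(\zeta[0..n])\lel\kappa(n)$ that is Schnorr random relative to every non-exotic oracle, and computably random relative to almost every oracle. Conversely, if $\alpha$ is Schnorr random relative to a set of oracles of positive measure, then $\KM(\alpha[0..n])\gel\kappa(n)$ for all large $n$.}\medskip

Bienvenu, Delle Rose and Steifer \cite{BDS22} introduced computable randomness relative to almost every oracle, and constructed such a sequence with $\K(\alpha[0..n])=O(\log n)$. Theorem C gives the least monotone complexity for their notion, up to the logarithmic error. Without oracles, Lathrop and Lutz \cite{LathropLutz99} had found computably random sequences with $\K(\alpha[0..n])-\K(n)$ eventually below every unbounded nondecreasing computable function.

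\subsection{Other Results}
We show that the measure cannot be dropped from the information term of Theorem B, and we apply both bounds to infinite boolean formulas.

It was known that a probabilistic algorithm can produce, with positive probability, a Schnorr test or a total martingale that catches all computable sequences \cite{Rupprecht10,BDS22}. This is the qualitative part of Theorem A. We know of no earlier rate. Our proof uses the fireworks method \cite{Kurtz81,RumyantsevShen14}. The new step is to attack all sequences of a given complexity with one process, which risks failure only once, and to bound $\kappa$ by the expected number of its rounds. Theorem B combines the hitting set argument of \cite{Levin16,Epstein19} with a martingale that keeps successive choices on one path.

\section{Conventions}

We identify strings with natural numbers. The length of $x$ is $\|x\|$, the prefix relation is $\sqsubseteq$, and $\alpha[0..n]$ consists of the first $n$ bits of $\alpha$. The interval $\Gamma_x$ is the set of infinite extensions of $x$. A clopen set has \emph{depth} at most $n$ if it is a union of intervals $\Gamma_x$ with $\|x\|=n$. For closed $C$, the sequence $\langle C\rangle$ lists, for $n=1,2,\dots$, the set of $n$-bit prefixes of members of $C$. The sequence $\langle C,\mu(C)\rangle$ interleaves it with a binary expansion of $\mu(C)$.

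Logarithms are binary, and $O(\log f)$ abbreviates $O(\log(f+2))$. The relations $\lel f$ and $\gel f$ mean $<f+O(\log f)$ and $>f-O(\log f)$. Constants depend only on the universal machines, unless we say otherwise. Programs are self-delimiting.

For the universal prefix machine $U$, let $\m(y)=\sum\{2^{-\|p\|}:U(p)=y\}$ and $\m(F)=\sum_{y\in F}\m(y)$. A semimeasure on strings that is lower computed by a program of length $d$ is at most $O(2^d)\m$. The same holds for the version $\m(y|X)$ with oracle $X$. The function $\M$ is lower computable, with $\M(\emptyset)\leq1$ and $\M(x)\geq\M(x0)+\M(x1)$. Background on these notions is in \cite{DH10}. Levin's information \cite{Levin74} is
$$\I(X:Y)=\log\sum_{x,y\in\FS}\m(x|X)\,\m(y|Y)\,2^{\K(x)+\K(y)-\K(x,y)}.$$
It is bounded below by a constant. We use the two conservation inequalities.

\begin{thr}[\cite{Levin74,Vereshchagin21}]\label{thr:cons}
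If a program of length $d$ computes the sequence $Y$ from the oracle $X$, then $\I(Y:\ch)\leq\I(X:\ch)+d+O(1)$. Furthermore, $\mu\{X:\I(X:\ch)>t\}=O(2^{-t})$.
\end{thr}

We also use a standard description of $\kappa$ by the halting probability $\Omega=\sum_y\m(y)$; see \cite{VereshchaginShen17}. For $y\leq t$, let $\m_t(y)$ be the part of $\m(y)$ due to programs of length at most $t$ that halt within $t$ steps. For $y>t$, let $\m_t(y)=0$. Put $\Omega_t=\sum_y\m_t(y)$, let $\omega_k$ be the first $k$ bits of $\Omega$, and define
$$B(k)=\min\{t:\Omega_t\geq0.\omega_k\},\qquad \beta(n)=\min\{k:B(k)\geq n\}.$$
The function $B$ is nondecreasing and unbounded, with $B(0)=0$. From $\omega_k$ one computes $B(k)$, so $\K(B(k))\leq k+2\log(k+2)+O(1)$. From $k$ and any $t\geq B(k)$ one computes $\omega_k$, as the first $k$ bits of $\Omega_t$. We have
\begin{equation}\label{eq:tail}
\sum_{y>B(k)}\m(y)\ \leq\ \sum_y\bigl(\m(y)-\m_{B(k)}(y)\bigr)\ <\ 2^{-k}.
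\end{equation}
Hence $\K(y)>k$ for all $y>B(k)$, and
\begin{equation}\label{eq:beta}
\beta(n)\leq\kappa(n)\leq\beta(n)+O(\log\beta(n)).
\end{equation}
Also $k<\kappa(B(k)+1)\leq k+O(\log k)$, so $\kappa$ takes every value up to a logarithmic error.

\section{Closed Sets Without Simple Members}\label{sec:lower}

In this section we prove Theorem A. A probabilistic algorithm names one string $g(m)$ of each length $m$. Its aim is that every sequence with a long and simple prefix extends some $g(m)$. Simple strings can only be enumerated, so an algorithm that waits for one may wait forever and leave $g$ partial. The decision to wait is therefore made at random.

Fix $s\geq1$, and let $\sigma$ be a uniformly random string of length $s-1$. For $j,h\in\N$ we define a \emph{process} $(j,h)$. Put
$$b=2^h,\qquad\theta=2^{1-s-j-h},\qquad\delta_j=2^{-4-2\ceil{\log(j+1)}}.$$
The process defines $g$ on the set of lengths $\Lambda_{j,h}=\{s+2^j3^h5^i:i\in\N\}$. These sets are pairwise disjoint. It uses coins $\xi_1,\xi_2,\ldots\in\BT$, independent of each other and of $\sigma$, with $\Pr[\xi_i=1]=\delta_j$. It also receives \emph{advice} $e\in\{0,\dots,b-1\}$, which is trivial when $h=0$.

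The process works in rounds $i=1,2,\dots$, and declares some strings \emph{captured}. The \emph{window} of round $i$ consists of the $2b$ smallest elements of $\Lambda_{j,h}$ on which $g$ is undefined when the round starts. Let $n_i$ be the largest of them. A string $x$ is \emph{live} in round $i$ if $\|x\|=n_i$, $\sigma\sqsubseteq x$, $\M(x)>\theta$, and $x$ extends no string captured in an earlier round. Fix an algorithm, independent of $e$, that enumerates the live strings without repetition. To \emph{cover} a live string $x$ is to take an unused length $m$ in the window and set $g(m)=x[0..m]$. Round $i$ has four steps.

\begin{enumerate}
\item Wait for the first $e$ live strings, and cover them.
\item If $\xi_i=1$, wait for the first $b$ live strings, cover them, and declare them captured.
\item Set $g(m)=0^m$ for the remaining lengths $m$ in the window.
\item If $\xi_i=0$, run the enumeration from its start until $b$ live strings have appeared. After each step of this computation, set $g(m)=0^m$ for the least $m\in\Lambda_{j,h}$ on which $g$ is undefined.
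\end{enumerate}

\begin{lmm}\label{lmm:process}
There is a constant $c$ such that for all $s,j,h$ the following holds with probability at least $1-2\delta_j$ over $\sigma$ and the coins. For some advice $e$, the process defines $g$ on all of $\Lambda_{j,h}$, and every $\alpha\in\Gamma_\sigma$ that extends no $g(m)$ with $m\in\Lambda_{j,h}$ satisfies
$$\KM(\alpha[0..n])\geq s+j+h-1\quad\text{whenever}\quad\kappa(n)\geq j+c\log(s+j+h+2).$$
\end{lmm}
\begin{proof}
Call a round \emph{rich} if it has at least $b$ live strings. A rich round always ends, and any other round never ends. Let $R$ be the first round that is not rich, with $R=\infty$ if there is none. The windows, the captured strings and $R$ do not depend on $e$. The events $i<R$ and $i=R$ are determined by $\sigma,\xi_1,\dots,\xi_{i-1}$, so they are independent of $\xi_i$.

We first bound the number of rounds. The captured strings form a prefix free set of extensions of $\sigma$, each with $\M(x)>\theta$. So there are at most $\M(\sigma)/\theta$ of them. Every rich round with $\xi_i=1$ captures $b$ strings, and $\E[\M(\sigma)]\leq2^{1-s}$. Therefore
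$$\delta_j\,\E[R-1]=\sum_i\Pr[i<R,\ \xi_i=1]\leq\frac{\E[\M(\sigma)]}{b\theta}\leq2^j.$$
Thus $\E[R]\leq2^{j+1}/\delta_j$. In particular $R$ is almost surely finite, and
\begin{equation}\label{eq:risk}
\Pr[\xi_R=1]=\sum_i\Pr[R=i]\,\delta_j=\delta_j.
\end{equation}

We next bound the length $n_R$. Let $\nu(y)=\sum_i\Pr[i\leq R,\ n_i=y]$. By simulating the process with $e=0$, one can lower compute $\nu$ from $s,j,h$. Its total mass is $\E[R]$, so $\delta_j2^{-j-1}\nu$ is a semimeasure, and
$$\nu(y)\leq2^{j+O(\log(s+j+h))}\,\m(y).$$
By Equation \ref{eq:tail}, for all $q\in\N$,
$$\Pr[n_R>B(q)]\leq\sum_{y>B(q)}\nu(y)\leq2^{j-q+O(\log(s+j+h))}.$$
This is at most $\delta_j$ for a suitable $q=j+O(\log(s+j+h))$. Combine this with Equations \ref{eq:beta} and \ref{eq:risk}. For a large enough constant $c$, with probability at least $1-2\delta_j$,
$$\xi_R=0\qquad\text{and}\qquad\kappa(n_R)<j+c\log(s+j+h+2).$$

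Assume this event, and let $e<b$ be the number of live strings in round $R$. In that round, Step 1 covers all live strings, Step 2 is skipped, and Step 4 runs forever. So $g$ is defined on all of $\Lambda_{j,h}$.

Suppose $\alpha\in\Gamma_\sigma$ extends none of these values. Then $\alpha[0..n_R]$ is not live, and it extends no captured string, because all such strings were covered. It follows that $\M(\alpha[0..n_R])\leq\theta$. Since $\kappa$ is nondecreasing, every $n$ as in the statement exceeds $n_R$. So $\M(\alpha[0..n])\leq\theta$.
\end{proof}

\begin{thr}[Theorem A]\label{thr:lower}
There is a constant $c$ such that for all $s\geq1$ and $h,k\geq0$ there is a closed set $C$ with $\mu(C)=2^{-s}$ and $\I(\langle C,\mu(C)\rangle:\ch)\leq h+c\log(s+h+k+2)$, with the following property. Every $\alpha\in C$ has $\KM(\alpha[0..n])\gel s+\kappa(n)$ when $n\geq s$, and $\KM(\alpha[0..n])\geq s+h+k-1$ when $\kappa(n)\geq k+c\log(s+h+k+2)$.
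\end{thr}
\begin{proof}
Run the processes $(j,0)$ for all $j\in\N$, and also the process $(k,h)$ if $h>0$. They share the string $\sigma$ and have separate coins. All random choices are read from one uniformly random sequence $\rho$. Set $g(m)=0^m$ for lengths that belong to none of these processes.

By the Markov inequality, $\M(\sigma)>2^{4-s}$ has probability at most $1/8$. The probability that this happens, or that the conclusion of Lemma \ref{lmm:process} fails for some process, is at most
$$\frac18+2\delta_k+2\sum_j\delta_j\leq\frac18+\frac18+\frac{\pi^2}{48}<\frac12.$$
By Theorem \ref{thr:cons}, we can fix a $\rho$ outside this event with $\I(\rho:\ch)\leq O(1)$. Give process $(k,h)$ the advice $e<2^h$ of Lemma \ref{lmm:process}. Then $g$ is total, and it is computable from $\rho,s,h,k,e$.

Let $T_s=\{\sigma0,\sigma1\}$. For $m>s$, form $T_m$ by taking the one-bit extensions of the strings in $T_{m-1}$ and deleting exactly one. The deleted string is $g(m)$ if it is present, and otherwise the lexicographically first. Let $C$ be the set of all $\alpha$ with $\alpha[0..m]\in T_m$ for all $m\geq s$.

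Every string keeps at least one extension, so $T_m$ is exactly the set of $m$-bit prefixes of members of $C$. By induction $|T_m|=2^{m-s}+1$, so $\mu(C)=2^{-s}$. Thus $\langle C,\mu(C)\rangle$ is computable from $\rho,s,h,k,e$, and Theorem \ref{thr:cons} gives
$$\I(\langle C,\mu(C)\rangle:\ch)\leq h+O(\log(s+h+k)).$$

Every $\alpha\in C$ extends $\sigma$ and extends no $g(m)$ with $m>s$. The second bound is then Lemma \ref{lmm:process} for process $(k,h)$. For the first bound, let $n\geq s$ and $j=\kappa(n)-\ceil{c\log(s+\kappa(n)+2)}$, with $c$ from that lemma. If $j\geq0$, process $(j,0)$ gives $\KM(\alpha[0..n])\geq s+j-1$. If $j<0$, then $\KM(\alpha[0..n])\geq\KM(\sigma)\geq s-4>s+j-4$.
\end{proof}

\section{Gamblers}\label{sec:gamblers}

In this section we extend a list of strings block by block, so that a gambler with little halting information gains only slowly. The first $B(k)$ bits are computed from slightly more than $k$ bits of $\Omega$, plus an allowance for the gambler's information. The first two lemmas are a form of the argument of \cite{Levin16,Epstein19}.

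\begin{lmm}\label{lmm:small}
Let $F\subseteq\FS$ be enumerated with oracle $\ch$ by a program of length $d$, and let $\m(F)\leq2^{1-r}$, where $r\in\N$. For all $y\in F$ and $X\in\IS$,
$$r\leq\I(X:\ch)+\K(y|X)+d+O(\log r).$$
\end{lmm}
\begin{proof}
The restriction of $2^{r-1}\m$ to $F$ is a semimeasure that is lower computable from $\ch$. So $\m(y|\ch)\geq2^{r-d-O(\log r)}2^{-\K(y)}$. Now keep only the term $(y,y)$ in the sum defining $\I(X:\ch)$, and use $\K(y,y)=\K(y)\pm O(1)$.
\end{proof}

Let $Z$ be a nonempty finite set, and let ``$z$ fails $y$'' be a decidable relation between $z\in Z$ and $y\in\FS$. Let $F_z$ be the set of strings that $z$ fails. We say $z$ is \emph{$r$-safe} if $\m_{B(r)}(F_z)\leq2^{-r}$. This can be decided given $\omega_r$.

\begin{lmm}\label{lmm:safe}
Let $r\geq1$, and suppose each string is failed by at most a $4^{-r}$ fraction of $Z$. Then at least a $1-2^{-r}$ fraction of $Z$ is $r$-safe. Every $r$-safe $z$ has $\m(F_z)\leq2^{1-r}$.
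\end{lmm}
\begin{proof}
The average of $\m_{B(r)}(F_z)$ over $Z$ is at most $4^{-r}$, so the first claim is the Markov inequality. The second follows from Equation \ref{eq:tail}.
\end{proof}

The next lemma lets us round a length up to a value of $B$ at a small cost.

\begin{lmm}\label{lmm:round}
For $X\in\IS$, $n\in\N$ and $k=\beta(n)$,
$$k\leq\I(X:\ch)+\K(n|X)+O(\log k),\qquad\K(B(k)|X)\leq\K(n|X)+O(\log k).$$
\end{lmm}
\begin{proof}
The case $k=0$ is trivial. Otherwise $n>B(k-1)$. The first inequality is Lemma \ref{lmm:small} for $F=\{y:y>B(k-1)\}$, using Equation \ref{eq:tail}. For the second, $n$ and $k$ compute $\omega_{k-1}$, and one more bit gives $\omega_k$ and $B(k)$.
\end{proof}

A \emph{gambler} is a function $\Phi:\FS\rightarrow\Q_{>0}$ with $\Phi(x0)+\Phi(x1)\leq2\Phi(x)$. Its \emph{table} of depth $n$ is its restriction to strings of length at most $n$, which is a finite object. We write $\K(\Phi|X)$ for the length of a shortest program that computes $\Phi$ exactly with oracle $X$. A \emph{clopen test} is a sequence $V=(V_0,V_1,\dots)$ of clopen sets with $\mu(V_j)\leq2^{-j}$. Its encoding $\langle V\rangle$ lists their finite descriptions. The following conversion is standard.

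\begin{lmm}\label{lmm:test}
One algorithm computes, from the encoding of any clopen test $V$, a gambler $\Phi$ such that $\Phi(\emptyset)\leq8$, and $\Phi(x)\geq2^{j/2}$ whenever $\Gamma_x\subseteq V_j$.
\end{lmm}
\begin{proof}
The function $\Psi(x)=2^{\|x\|}\sum_j2^{j/2}\mu(V_j\cap\Gamma_x)$ is computable from $\langle V\rangle$ to any precision. It satisfies $\Psi(\emptyset)<4$ and $\Psi(x0)+\Psi(x1)=2\Psi(x)$. Let $\Phi(x)$ be a rational between $\Psi(x)+2^{-\|x\|}$ and $\Psi(x)+2^{1-\|x\|}$.
\end{proof}

\subsection{The Block Construction}
The inputs are $a,k_0\in\N$ and a nonempty set $L$ of strings of length $B(k_0)$. For an integer constant $c_0\geq4$, to be fixed below, let
$$r_k=k+a+c_0\ceil{\log(k+a+2)}.$$
For each $k>k_0$ we choose a block $z_k$ of length $B(k)-B(k-1)$, which may be empty. For $v\in L$ and $k\geq k_0$, write $v_k=vz_{k_0+1}\cdots z_k$. This string has length $B(k)$.

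Suppose the blocks before $z_k$ are chosen, and let $Z=\BT^{B(k)-B(k-1)}$. Say that $z\in Z$ fails $y$ if $y$ encodes a table $\Phi$ of depth $B(k)$ and
$$\Phi(v_{k-1}z)>|L|\,4^{r_k}\,\Phi(v_{k-1})\quad\text{for some }v\in L.$$
By the Markov inequality and the union bound, each $y$ is failed by at most a $4^{-r_k}$ fraction of $Z$. So Lemma \ref{lmm:safe} applies. We let $z_k$ be an $r_k$-safe block, selected by a fixed algorithm from $c_0,a,k_0,L,k$ and $\omega_{r_k}$. These data also compute $B(k)$ and all earlier blocks, since $r_k\geq k$ and $r_k$ is increasing. In Section \ref{sec:upper} the algorithm selects the first safe block. In Section \ref{sec:random} it uses a different rule.

\begin{lmm}\label{lmm:block}
For each selection algorithm, the following holds for all large enough $c_0$. If an oracle $X$, a gambler $\Phi$ and an index $k>k_0$ satisfy
$$\I(X:\ch)+\K(\Phi|X)+\K(L|\ch)\leq a+\log k,$$
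then $\Phi(v_k)\leq|L|\,4^{r_k}\,\Phi(v_{k-1})$ for all $v\in L$.
\end{lmm}
\begin{proof}
Let $y$ encode the table of $\Phi$ of depth $B(k)$. Then $\K(y|X)\leq\K(\Phi|X)+k+O(\log k)$. The set $F_{z_k}$ is decidable from $\ch$ given $c_0,a,k_0,L,k$, and $\m(F_{z_k})\leq2^{1-r_k}$. If the conclusion is false, then $y\in F_{z_k}$, and Lemma \ref{lmm:small} gives
$$r_k\leq k+a+O(\log(k+a))+O(\log c_0).$$
The hidden constants do not depend on $c_0$. For large $c_0$ this contradicts the definition of $r_k$.
\end{proof}

\section{Simple Members of Closed Sets}\label{sec:upper}

We prove Theorem B for closed sets presented by clopen tests, and then specialize. The first block of the member avoids the first few sets of the test. The later blocks keep the gambler of Lemma \ref{lmm:test} too poor for any remaining set to be entered.

\begin{thr}\label{thr:upper}
Let $V$ be a clopen test and $C=\IS\setminus\bigcup_jV_j$. Let $s,h\in\N$, with $\mu(C)\geq2^{-s}$ and $\I(\langle V\rangle:\ch)\leq h$. There is an $\alpha\in C$ with $\Km(\alpha[0..n])\lel s+h+\kappa(n)$ for all $n$.
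\end{thr}
\begin{proof}
Let $X=\langle V\rangle$ and $N=s+h+2$. Let $\Phi$ be the gambler of Lemma \ref{lmm:test}, so $\K(\Phi|X)=O(1)$. Let $J\geq N$ be an integer, to be fixed later. No hidden constant below depends on $J$.

Let $d_j$ be the least common bound on the depths of $V_0,\dots,V_j$. Since $\K(d_j|X)=O(\log j)$, Lemma \ref{lmm:round} gives, for all $j\geq J$,
\begin{equation}\label{eq:depth}
\beta(d_j)\leq h+O(\log j),\qquad\K(B(\beta(d_j))|X)=O(\log j).
\end{equation}

\emph{The first block.} Put $k_0=\beta(d_J)$ and $\ell=B(k_0)\geq d_J$. Let $G$ be the set of all $v\in\BT^\ell$ such that $\Gamma_v$ is disjoint from $V_0,\dots,V_J$ and $\Phi(v)\leq2^{s+4}$. The first condition holds for at least a $2^{-s}$ fraction of $\BT^\ell$. The second fails for at most a $2^{-s-1}$ fraction. So $G$ has density at least $2^{-s-1}$. By Equation \ref{eq:depth}, $\K(G|X)=O(\log J)$.

For an integer $r\geq\max\{k_0,1\}$, let $Z$ be the set of lists of $2^{s+2}r$ strings of length $\ell$, with repetitions allowed. Say that a list fails $y$ if $y$ encodes a subset of $\BT^\ell$ of density at least $2^{-s-1}$ that contains no entry of the list. Each $y$ is failed by at most a fraction
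$$(1-2^{-s-1})^{2^{s+2}r}\leq e^{-2r}\leq4^{-r}$$
of $Z$. By Lemma \ref{lmm:safe} an $r$-safe list exists. Let $L$ be the set of entries of the first one. It is computable from $\omega_r,k_0,s$.

If $L\cap G=\emptyset$, then Lemmas \ref{lmm:small} and \ref{lmm:safe} give $r\leq h+O(\log J)+O(\log r)$. We choose $r=h+O(\log J)$ large enough to violate this inequality and to satisfy $r\geq\max\{k_0,1\}$. Then there is a string $v\in L\cap G$. Moreover $\log|L|\leq s+O(\log J)$ and $\K(L|\ch)=O(\log J)$.

\emph{The later blocks.} Let $a=r+\K(\Phi|X)+\K(L|\ch)$, so $a=h+O(\log J)$, where we may assume $r\geq h$. Run the block construction on $a,k_0,L$, and let $\alpha=vz_{k_0+1}z_{k_0+2}\cdots$. Lemma \ref{lmm:block} applies to every $k>k_0$. So for all $k\geq k_0$,
\begin{equation}\label{eq:capital}
\log\Phi(\alpha[0..B(k)])\leq s+4+k(\log|L|+2r_k)=O\bigl((N+k+\log J)^2\bigr).
\end{equation}

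\emph{Membership.} Suppose $\alpha\in V_j$. Then $j>J$, because $v\in G$. Let $k=\beta(d_j)\geq k_0$. The interval of $\alpha[0..B(k)]$ is contained in $V_j$. By Lemma \ref{lmm:test} and Equations \ref{eq:depth} and \ref{eq:capital},
$$j\leq2\log\Phi(\alpha[0..B(k)])\leq c_1(N^2+\log^2j),$$
for a constant $c_1$ independent of $J$. Now fix $J=c_2N^2$, with the constant $c_2$ so large that this inequality fails for all $j>J$. Then $\alpha\in C$, and $\log J=O(\log N)$.

\emph{Complexity.} The string $v$ is computable from $\omega_r,k_0,s$ and its position in $L$. So for $n\leq\ell$,
$$\Km(\alpha[0..n])\leq\K(v)\leq r+\log|L|+O(\log N)\leq s+h+O(\log N).$$
For $n>\ell$, let $k=\beta(n)>k_0$. Since $r_k\geq a\geq r$, the string $\omega_{r_k}$ extends $\omega_r$. So $\alpha[0..B(k)]$ is computable from $\omega_{r_k}$, the position of $v$ in $L$, and the numbers $a,r,s,k_0,k$. Hence
$$\Km(\alpha[0..n])\leq r_k+\log|L|+O(\log(N+k))\leq s+h+k+O(\log(N+k)).$$
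Finally $k\leq\kappa(n)$ by Equation \ref{eq:beta}.
\end{proof}

\begin{cor}[Theorem B]\label{cor:closed}
If $C$ is closed, $s,h\in\N$, $\mu(C)\geq2^{-s}$ and $\I(\langle C,\mu(C)\rangle:\ch)\leq h$, then some $\alpha\in C$ has $\Km(\alpha[0..n])\lel s+h+\kappa(n)$ for all $n$.
\end{cor}
\begin{proof}
The clopen sets $C_n=\bigcup_{\alpha\in C}\Gamma_{\alpha[0..n]}$ decrease to $C$. From $\langle C,\mu(C)\rangle$ one can find $0=n_0<n_1<\cdots$ with $\mu(C_{n_j})-\mu(C)<2^{-j}$. The sets $V_j=C_{n_j}\setminus C_{n_{j+1}}$ form a clopen test whose union is the complement of $C$. By Theorem \ref{thr:cons}, $\I(\langle V\rangle:\ch)\leq h+O(1)$. Now apply Theorem \ref{thr:upper}.
\end{proof}

\begin{exm}[Infinite Formulas]
Consider an infinite conjunction $f$ of clauses over the variables $x_1,x_2,\dots$, given as a list with exactly one clause on $m$ distinct variables for each $m\geq2$. The assignments that violate the clauses form a clopen test of total measure at most $1/2$. By Theorem \ref{thr:upper}, if $\I(\langle f\rangle:\ch)\leq h$ with $h\in\N$, then $f$ has a satisfying assignment $\alpha$ with $\Km(\alpha[0..n])\lel h+\kappa(n)$.

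Conversely, take $s=1$ and $h=k=0$ in Theorem \ref{thr:lower}. Let clause $m$ say that $x_1\cdots x_m$ differs from the string deleted at level $m$. This formula is non-exotic, and all of its satisfying assignments have $\KM(\alpha[0..n])\gel\kappa(n)$.
\end{exm}

\subsection{Necessity of the Measure}
Corollary \ref{cor:closed} is false with $\langle C\rangle$ in place of $\langle C,\mu(C)\rangle$. The following construction is the one credited to an anonymous contributor in \cite{Epstein22}. We only choose its auxiliary sequence to be random.

\begin{prp}\label{prp:measure}
There is a closed set $C$ with $\mu(C)\geq1/2$ and $\I(\langle C\rangle:\ch)<\infty$ whose members are all Martin-L\"of random.
\end{prp}
\begin{proof}
By Theorem \ref{thr:cons} there is a non-exotic Martin-L\"of random sequence $\rho$. Build a tree level by level. A node $x$ of length $n$ keeps both children, unless $n$ steps of search reveal a prefix $y\sqsubseteq x$ with $\K(y)<\|y\|-1$. In that case it keeps only the child ending in the $(n+1)$st bit of $\rho$. Let $C$ be the set of paths. The tree has no leaves and is computable from $\rho$, so $\langle C\rangle$ is non-exotic.

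The set $C$ contains every sequence with no such prefix $y$. These sequences are random and have measure at least $1/2$. Every other member differs from $\rho$ in finitely many places, so it is also random.
\end{proof}

Each member of this set has $\KM(\alpha[0..n])\geq n-O(1)$, with a constant depending on $\alpha$. So by Corollary \ref{cor:closed}, the pair $\langle C,\mu(C)\rangle$ has infinite halting information.

\section{Relative Randomness}\label{sec:random}

We use three standard facts; see \cite{DH10,BDS22}. A sequence is Schnorr random relative to $X$ exactly when it belongs to only finitely many sets of each $X$-computable clopen test. It is computably random relative to $X$ exactly when no $X$-computable gambler tends to infinity on its prefixes. The second property implies the first. The two theorems of this section make up Theorem C.

\begin{thr}\label{thr:zeta}
There is a sequence $\zeta$ with $\Km(\zeta[0..n])\lel\kappa(n)$ that is Schnorr random relative to every non-exotic oracle, and computably random relative to almost every oracle.
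\end{thr}
\begin{proof}
Run the block construction with $a=k_0=0$ and $L$ containing only the empty string. Let $\zeta=z_1z_2\cdots$. The rule for selecting safe blocks is given below. For $k=\beta(n)$, the string $\omega_{r_k}$ computes $\zeta[0..B(k)]$, so $\Km(\zeta[0..n])\leq k+O(\log k)\lel\kappa(n)$.

Let $X$ be non-exotic, let $V$ be an $X$-computable clopen test, and let $\Phi$ be the gambler of Lemma \ref{lmm:test}. In this paragraph constants may depend on $X$ and $V$. The hypothesis of Lemma \ref{lmm:block} holds for all large $k$, so $\log\Phi(\zeta[0..B(k)])\leq O(k^2+1)$. By Lemma \ref{lmm:round}, $V_j$ has depth at most $B(k)$ for some $k=O(\log j)$. Thus $\zeta\in V_j$ implies $j/2\leq O(\log^2j)$, which holds for only finitely many $j$. So $\zeta$ is Schnorr random relative to $X$.

For the selection rule we follow \cite{BDS22} in imposing a time limit on oracle gamblers and averaging them. Let $\Phi^{0^i1\rho}$ be the partial function computed by the $i$th machine with oracle $\rho$. Let $\tau_k(\rho)$ be the time needed to compute $\Phi^\rho$ on all strings of length at most $B(k)$. Put $\tau_k(\rho)=\infty$ if these values are undefined or do not form a table. The distribution of the finite values of $\tau_k$ is lower computable from $B(k)$. By Equation \ref{eq:tail} and $c_0\geq4$,
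\begin{equation}\label{eq:late}
\mu\{\rho:B(r_k)<\tau_k(\rho)<\infty\}\leq O\bigl(2^{\K(B(k))-r_k}\bigr)=O(k^{-2}).
\end{equation}
With $x=z_1\cdots z_{k-1}$, define
$$w_k(\rho,z)=\begin{cases}\Phi^\rho(xz)/\Phi^\rho(x)&\text{if }\tau_k(\rho)\leq B(r_k),\\ 1&\text{otherwise,}\end{cases}\qquad W_k(\rho)=\prod_{i=1}^kw_i(\rho,z_i).$$
The integral $\int W_{k-1}(\rho)w_k(\rho,z)\,d\mu(\rho)$ involves only computations of at most $B(r_k)$ steps. So it is a rational number computable from $\omega_{r_k}$ and $z$. The rule selects the first safe block that minimizes it among the safe blocks.

For each $\rho$, the average of $w_k(\rho,z)$ over all blocks $z$ is at most $1$. The safe blocks make up at least a $1-2^{-r_k}$ fraction, and $r_k\geq k$. Hence
$$\int W_k\,d\mu\leq(1-2^{-k})^{-1}\int W_{k-1}\,d\mu.$$
These integrals are therefore bounded. By Fatou's lemma, $\liminf_kW_k(\rho)<\infty$ for almost every $\rho$.

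By Equation \ref{eq:late} and the Borel--Cantelli lemma, almost every $\rho$ for which $\Phi^\rho$ is a gambler has $\tau_k(\rho)\leq B(r_k)$ for all large $k$. For such $\rho$, the ratio $\Phi^\rho(\zeta[0..B(k)])/W_k(\rho)$ is eventually constant. So the set of $\rho$ for which $\Phi^\rho$ is a gambler tending to infinity on $\zeta$ is null. Restricting to each interval $\Gamma_{0^i1}$ gives the same conclusion for every oracle machine.
\end{proof}

\begin{thr}\label{thr:schnorr}
If $\alpha$ is Schnorr random relative to a set of oracles of positive measure, then $\KM(\alpha[0..n])\gel\kappa(n)$ for all large $n$.
\end{thr}
\begin{proof}
The oracles relative to which $\alpha$ is Schnorr random form a Borel set that is invariant under finite changes. By the zero-one law, it has measure $1$.

Run the processes $(j,0)$ of Section \ref{sec:lower} with $s=1$. As in the proof of Theorem \ref{thr:lower}, with probability more than $1/2$ they all satisfy the conclusion of Lemma \ref{lmm:process}. Fix a seed $\rho$ in this event relative to which $\alpha$ is Schnorr random. The function $g$ is total and computable from $\rho$, so the intervals $\Gamma_{g(m)}$ form a $\rho$-computable clopen test. Thus $\alpha$ extends $g(m)$ for only finitely many $m$.

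The sets $\Lambda_{j,0}$ are disjoint, so for all large $j$ the sequence $\alpha$ extends no $g(m)$ with $m\in\Lambda_{j,0}$. For large $n$, apply Lemma \ref{lmm:process} with $j=\kappa(n)-\ceil{c\log(\kappa(n)+3)}$. It gives $\KM(\alpha[0..n])\geq j$.
\end{proof}

\section{Discussion}

For non-exotic sets of positive uniform measure there are now three cases. An open set has a member whose prefixes have bounded a priori complexity \cite{Epstein22}. A closed set given with its measure has a member of complexity about $\kappa(n)$, and may have none simpler. A closed set given only by its tree may have only members of complexity $n-O(1)$.

Theorems A and B match up to logarithmic terms, and we have not determined the best such terms. In Theorem A, the bound $s+\kappa(n)$ holds at all lengths $n\geq s$, while the full sum $s+h+\kappa(n)$ is reached near one value of $\kappa(n)$ that is chosen in advance. We also leave open whether a sequence as simple as $\zeta$ can be computably random relative to every non-exotic oracle. Lemma \ref{lmm:block} limits the gains of such gamblers to $2^{O(k^2)}$ at length $B(k)$, but it does not make them bounded.

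\end{document}
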